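\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\rn}[1]{\Vert #1\Vert_{\mathrm{row}}}
\newcommand{\on}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\an}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\bf How often may the factors break? A sharp threshold for segmenting factor-adjusted vector autoregressions}
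\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the piecewise stationary factor-adjusted vector autoregressive (VAR) model, a latent VAR process is observed underneath a dynamic factor component, and each has its own change points. Existing theory for segmenting the VAR process requires the breaks in the factor loadings to be far apart and to be located first. We ask how frequent these breaks may be if nobody locates them. For a VAR change of size $\Delta$, the critical distance between factor breaks is $\Delta^{-1}$, up to logarithmic factors. Above it, we construct an estimator that dates the change at the rate $\Delta^{-2}$ available for an observed VAR process, even if many factor breaks fall within its margin of error. Below it, the error of every estimator is at least of order $\Delta^{-3}$, however large the panel. The upper bound rests on multiplying residuals from two filters, one learned from the past and one from the future. The lower bound rests on the observation that a break in dynamic loadings can hide a common shock from the cross-section. Under pervasive static loadings the threshold disappears.
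\end{abstract}

\noindent{\it Keywords: data segmentation, generalised dynamic factor model, nuisance change points, minimax lower bound, cross-fitting}

\section{Introduction}

Factor-adjusted vector autoregressive (VAR) models describe a large panel of time series as the sum of a component driven by a few common shocks and a VAR process whose coefficients form a network between the variables \citep{fnets,krampe,dijk}. \citet{cho} let both components change over time. Their procedure, FVARseg, first estimates the breaks in the factor loadings. It then removes the factor contribution from the autocovariances (ACV) segment by segment, and finally scans the Yule--Walker equations for changes in the VAR parameters.

When the network is the object of interest, the factor breaks are a nuisance, and this route to removing them is demanding. To find a VAR change of size $\Delta$, the theory of \citet{cho} needs every factor break to be detectable and consecutive breaks to be more than $\Delta^{-3}$ apart. Its sharp localisation rate applies only to VAR changes with no factor break nearby. Yet in their analysis of stock volatilities, some estimated factor breaks are three months apart, while the shortest window used for the VAR process has $180$ trading days. This raises the question studied here: \emph{how often may the loadings break, at unknown dates and by arbitrary amounts, before the VAR process becomes harder to segment than if it were observed?} Our contributions are as follows, with logarithmic factors suppressed.

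\paragraph{A sharp threshold.}
Let $\delta$ be the minimum distance between factor breaks. If $\delta\gg\Delta^{-1}$ and the panel is large, a VAR change can be dated with error $\Delta^{-2}$. If $\delta\ll\Delta^{-1}$, no estimator achieves an error below $\Delta^{-3}$ (or the sample size, if this is smaller). The exponent of the minimax rate therefore jumps at the threshold. Since $\Delta^{-1}\ll\Delta^{-2}$, the optimal rate is attained even when no single factor segment is long enough to estimate the ACV to accuracy $\Delta$. When the VAR process is stationary, the minimax rate for estimating its ACV from $n$ observations is $n^{-1/2}+\delta^{-1}$ throughout the range $\delta\ge n^{1/3}$.

\paragraph{Factor adjustment without factor segmentation.}
We construct a proxy for each lagged product of the latent VAR process. Partial sums of the proxies track those of the latent products uniformly over intervals, and each factor break adds only a polylogarithmic amount to their bias. We estimate neither the factor breaks nor the factor numbers, and we need no lower bound on the size of the breaks.

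\paragraph{Origin of the threshold.}
Even if all shocks are pervasive in every segment, a break can cause the panel to skip one of them. That shock then acts as an idiosyncratic outlier at a date that cannot be found. We show that such outliers can imitate a change in the network. The mechanism needs both dynamic loadings and unknown break dates: if either is removed, the term $\delta^{-1}$ vanishes from our upper bound.

\medskip
Section~\ref{sec:model} gives the model, Section~\ref{sec:method} the method and Section~\ref{sec:theory} the results. Appendix~\ref{app:comp} discusses earlier work and Appendix~\ref{app:pf} contains the proofs. The paper is theoretical, and we have not tried to optimise powers of logarithms.

\paragraph{Notation.}
For a matrix, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are the entrywise norms, $\Vert\cdot\Vert$ is the spectral norm, and $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_\infty$ are the largest absolute column and row sums. For a random variable, $\Vert\cdot\Vert_\nu$ is the $L^\nu$ norm. We write $\bm\varphi_i$ for the $i$th unit vector, $L$ for the lag operator, $\iota=\sqrt{-1}$ and $\Lambda=\log(np)$. A filter $\mbf F(L)=\sum_h\mbf F_hL^h$ is identified with its transfer function $\mbf F(\omega)=\sum_h\mbf F_he^{-\iota h\omega}$. Intervals consist of integers. Positive constants $C,c$ may vary between occurrences and depend only on the quantities $\Xi,\varsigma,\mu,d,\eta$ introduced below.

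\section{Piecewise stationary factor-adjusted VAR model}
\label{sec:model}

\subsection{Model}

We observe $\mbf X_t=\bm\chi_t+\bm\xi_t\in\mathbb R^p$, $1\le t\le n$, where
\begin{align}
\label{eq:model}
\begin{aligned}
\bm\chi_t&=\bm\chi^{[k]}_t=\sum_{\ell\ge0}\mbf B^{[k]}_\ell\mbf u_{t-\ell}
&&\text{for }\theta_{\chi,k}<t\le\theta_{\chi,k+1},\quad 0\le k\le K_\chi,\\
\bm\xi_t&=\bm\xi^{[k]}_t=\sum_{\ell\ge0}\mbf D^{[k]}_\ell\bm\varepsilon_{t-\ell}
&&\text{for }\theta_{\xi,k}<t\le\theta_{\xi,k+1},\quad 0\le k\le K_\xi.
\end{aligned}
\end{align}
The first and last segments extend to $\mp\infty$. Each $\bm\chi^{[k]}_t$ follows a generalised dynamic factor model \citep{forni} with shocks $\mbf u_t\in\mathbb R^q$. Zero columns in the loadings allow a segment to use only some of the shocks. Each $\bm\xi^{[k]}_t$ is a stationary causal VAR($d$) process with a nonsingular innovation covariance and parameter $\bm\beta^{[k]}=[\mbf A_1^{[k]},\ldots,\mbf A_d^{[k]}]^\top$. As in the proofs of \citet{cho}, the segments are pieces of stationary processes that share their innovations.

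We call the $\theta_{\chi,k}$ \emph{breaks} and the $\theta_{\xi,k}$ \emph{change points}. The spacing of the breaks is
\[
\delta_\chi=\min_{1\le k<K_\chi}(\theta_{\chi,k+1}-\theta_{\chi,k}),
\]
with $\delta_\chi=\infty$ if $K_\chi\le1$. Breaks and change points may be arbitrarily close or coincide.

Let $\bm\Gamma_\xi^{[k]}(\ell)=\E\{\bm\xi^{[k]}_{t-\ell}(\bm\xi_t^{[k]})^\top\}$. The Yule--Walker equation reads $\bbG^{[k]}\bm\beta^{[k]}=\mbf g^{[k]}$, where $\bbG^{[k]}$ has blocks $\bm\Gamma_\xi^{[k]}(i-j)$, $1\le i,j\le d$, and $\mbf g^{[k]}$ stacks $\bm\Gamma_\xi^{[k]}(1),\ldots,\bm\Gamma_\xi^{[k]}(d)$. Following \citet{cho}, we measure the $k$th change by $\Delta_k=|\bbG^{[k]}(\bm\beta^{[k]}-\bm\beta^{[k-1]})|_\infty$. We also set
\[
\mathfrak b=1+\max_k\Vert\bm\beta^{[k]}\Vert_1,\qquad
\mathfrak g=1\vee\max_k\Vert\bbG^{[k]}(\bbG^{[k-1]})^{-1}\Vert_\infty .
\]

\subsection{Assumptions}

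\begin{assum}
\label{a:innov}
The variables $u_{jt}$ and $\varepsilon_{it}$ are mutually independent, with mean zero, variance one and sub-Gaussian norm at most $\Xi$.
\end{assum}

\begin{assum}
\label{a:decay}
There are $\varsigma>2$ and numbers $b_\ell\le\Xi(1+\ell)^{-\varsigma}$ such that $\max_i|\bm\varphi_i^\top\mbf B_\ell^{[k]}|_2\le b_\ell$ and $\Vert\mbf D_\ell^{[k]}\Vert\le b_\ell$ for all $k$ and $\ell$.
\end{assum}

We write $\bar b=\Xi\sum_{\ell\ge0}(1+\ell)^{-\varsigma}$ and $\tau_m=\sum_{\ell>m}b_\ell\le Cm^{1-\varsigma}$.

\begin{assum}
\label{a:factor}
For some $\mu\in(0,\bar b^2]$ and all $k,\omega$, every non-zero eigenvalue of $\mbf S^{[k]}(\omega)$ is at least $\mu$, where \emph{either}
\begin{enumerate}[noitemsep,label=(\roman*)]
\item\label{a:dyn} $\mbf S^{[k]}(\omega)=p^{-1}\mbf B^{[k]}(\omega)\mbf B^{[k]}(\omega)^*$ (dynamic pervasiveness), \emph{or}
\item\label{a:stat} $\mbf S^{[k]}(\omega)\equiv p^{-1}\Cov(\bm\chi_t^{[k]})$ (static pervasiveness).
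\end{enumerate}
\end{assum}

Assumption~\ref{a:decay} follows from Assumptions~2.2--2.3 of \citet{cho}. Assumption~\ref{a:factor}~\ref{a:dyn} is their strong factor condition, with a uniform lower bound and no separation between the non-zero eigenvalues. It is our main setting, and~\ref{a:stat} is included for contrast. Unlike them, we do not treat heavy tails. The next example shows what a break can do under~\ref{a:dyn}.

\begin{ex}
\label{ex:hide}
Let $q=1$ and $\bm\lambda=(0,1,\ldots,1)^\top$. Set $\bm\chi_t=\bm\lambda u_{t-1}+\bm\varphi_1u_{t-2}$ for $t\le\theta$, and $\bm\chi_t=\bm\lambda u_t+\bm\varphi_1u_{t-1}$ for $t>\theta$. The factor is pervasive on both sides. Series $2,\ldots,p$ load on $\ldots,u_{\theta-1},u_{\theta+1},\ldots$, so for i.i.d.\ shocks they show no trace of the break. The common shock $u_\theta$ enters only one of the $np$ observations, namely $X_{1,\theta+1}$.
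\end{ex}

\section{Methodology}
\label{sec:method}

\subsection{Two-sided factor adjustment}

Fix $\eta\in(0,\bar b^{-2}]$ and let $N=\lceil\Lambda/(\eta\mu)\rceil$. The filter $(\mbf I-\eta\mbf S^{[k]})^N$ shrinks $\bm\chi^{[k]}_t$ by the factor $(1-\eta\mu)^N\le(np)^{-1}$ and barely affects $\bm\xi_t$. We estimate it by using a separate block of data for each of its $N$ factors. The resulting product is noisy but nearly unbiased.

Choose positive integers $m$ and $T$. Set $w=m$ under Assumption~\ref{a:factor}~\ref{a:dyn} and $w=0$ under~\ref{a:stat}. On the blocks $E_a=((a-1)T,aT]$, define
\[
\wh{\mbf S}_a(L)=\frac1{pT}\sum_{|h|\le w}\sum_{s\in E_a}\mbf X_s\mbf X_{s-h}^\top L^h,\qquad
\wh{\mbf R}_a^\pm=(\mbf I-\eta\wh{\mbf S}_{a\pm2})(\mbf I-\eta\wh{\mbf S}_{a\pm4})\cdots(\mbf I-\eta\wh{\mbf S}_{a\pm2N}).
\]
Our proxy for $\bm\xi_{t-\ell}\bm\xi_t^\top$ is
\begin{align}
\label{eq:proxy}
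\mbf Y_t(\ell)=\{\wh{\mbf R}_a^-(L)\mbf X_{t-\ell}\}\{\wh{\mbf R}_a^+(L)\mbf X_t\}^\top,\qquad t\in E_a,\quad 0\le\ell\le d,
\end{align}
and we put $\mbf Y_t(-\ell)=\mbf Y_t(\ell)^\top$ for $\ell\ge1$. With the tuning parameters used below, \eqref{eq:proxy} involves only data in $E_{a-2N-1}\cup\cdots\cup E_{a+2N+1}$, which we call the \emph{span} of block $a$. It is available for $t\in\mc T=(t_-,t_+]$, where $t_-=(2N+2)T$ and $t_+=n-t_-$. A block is \emph{clean} if its span lies in a single factor segment.

The bias of~\eqref{eq:proxy} is essentially a product of the errors of the two filters. If a span contains one break, then at every date one of the two filters has been learned from the correct segment, so the product remains small. What is left is a contribution that decays with the distance to the break.

\subsection{VAR process segmentation}
\label{sec:seg}

We apply the sequential Yule--Walker scan of \citet{cho} to the proxies. Form $\wh\bbG_t$ and $\wh{\mbf g}_t$ by substituting $\mbf Y_t(\ell)$ for $\bm\Gamma_\xi^{[k]}(\ell)$ in $\bbG^{[k]}$ and $\mbf g^{[k]}$. For a bandwidth $G$, let
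\[
\mbf H_v(\bm\beta)=\frac1G\sum_{t=v-G+1}^v(\wh\bbG_t\bm\beta-\wh{\mbf g}_t),\qquad
\mbf W_v(\bm\beta)=\mbf H_v(\bm\beta)-\mbf H_{v+G}(\bm\beta).
\]
Given $\lambda>0$, start from $v_\circ=t_-+G$ and repeat the following while $v_\circ\le t_+-G$.
\begin{enumerate}[noitemsep,label=Step~\arabic*:,leftmargin=*]
\item Let $\wh{\bm\beta}$ minimise $|\bm\beta|_1$ subject to $|\mbf H_{v_\circ}(\bm\beta)|_\infty\le\lambda$.
\item Let $\check\theta$ be the first $v\in[v_\circ,t_+-G]$ with $|\mbf W_v(\wh{\bm\beta})|_\infty>3\lambda$. Stop if there is none.
\item Record a maximiser $\wh\theta$ of $|\mbf W_v(\wh{\bm\beta})|_\infty$ over $\check\theta\le v\le(\check\theta+G)\wedge(t_+-G)$, and set $v_\circ=\wh\theta+\lceil3G/2\rceil$.
\end{enumerate}
The recorded points are denoted by $\wh\theta_{\xi,k}$, $1\le k\le\wh K_\xi$.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Accuracy of the factor adjustment}

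In the upper bounds, $p\ge\Lambda$ and $np$ exceeds a constant. For $I\subset\mc T$, define
\[
\mc E(I)=\max_{0\le\ell\le d}\Big|\sum_{t\in I}\{\mbf Y_t(\ell)-\bm\xi_{t-\ell}\bm\xi_t^\top\}\Big|_\infty,
\]
and let $I^\circ$ be the part of $I$ that lies in clean blocks.

\begin{thm}
\label{thm:adj}
Suppose that Assumptions~\ref{a:innov} and~\ref{a:decay} hold, that $\delta\le\delta_\chi$, and that
$m\Lambda^3\le T\le\min\{\tau_m^{-2},\delta/(4N+3)\}$. Put
\[
\vartheta(x)=x\Big(\tau_m+\frac1{\sqrt p}\Big)+\sqrt{x\Big(\frac mT+\frac T\delta\Big)+T}.
\]
With probability at least $1-C/(np)$, the following hold for all intervals $I\subset\mc T$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item Under Assumption~\ref{a:factor}~\ref{a:dyn}, $\mc E(I)\le C\Lambda^7\{|I|/\delta+\vartheta(|I|)\}$ and $\mc E(I^\circ)\le C\Lambda^7\vartheta(|I|)$.
\item Under Assumption~\ref{a:factor}~\ref{a:stat}, $\mc E(I)\le C\Lambda^7\vartheta(|I|)$.
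\end{enumerate}
\end{thm}

Because $\varsigma>2$, the lag window needed for $\tau_m\le C/\delta$ is much shorter than $\delta$. This leaves room to choose $T$ with $m\ll T\ll\delta$.

\begin{cor}
\label{cor:adj}
Suppose that Assumptions~\ref{a:innov}, \ref{a:decay} and~\ref{a:factor}~\ref{a:dyn} hold and that $\Lambda^{31(\varsigma-1)/(\varsigma-2)}\le\delta\le\delta_\chi$. Set $m=\lceil\delta^{1/(\varsigma-1)}\rceil$ and $T=\lceil m\Lambda^{15}\rceil$. With probability at least $1-C/(np)$, for all intervals $I\subset\mc T$,
\[
\mc E(I)\le C\Lambda^7|I|\Big(\frac1\delta+\frac1{\sqrt p}\Big)+C\sqrt{\frac{|I|+\delta}{\Lambda}} .
\]
\end{cor}

For instance, if $\delta\le n$ and $(\delta\wedge\sqrt p)/(\Lambda^7\sqrt n)\to\infty$, the average of the proxies equals the sample ACV of the unobserved $\bm\xi_t$ over $\mc T$ up to $o_P(n^{-1/2})$, uniformly over entries. Nearly $\sqrt n$ separated breaks can thus be ignored at no first-order cost.

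\subsection{Consistency of the segmentation}

\begin{thm}
\label{thm:seg}
Assume the conditions of Corollary~\ref{cor:adj}. Let $G\ge\delta$, and let successive members of $t_-<\theta_{\xi,1}<\cdots<\theta_{\xi,K_\xi}<t_+$ be at least $2G$ apart. There is a constant $C_1$ such that, if
\[
\lambda=C_1\mathfrak b\Big\{\sqrt{\frac\Lambda G}+\Lambda^7\Big(\frac1\delta+\frac1{\sqrt p}\Big)\Big\}
\qquad\text{and}\qquad \min_k\Delta_k\ge32\,\mathfrak g\lambda,
\]
then with probability at least $1-C/(np)$,
\[
\wh K_\xi=K_\xi\qquad\text{and}\qquad
|\wh\theta_{\xi,k}-\theta_{\xi,k}|\le C\Big(\frac{\mathfrak b^2\Lambda}{\Delta_k^2}+\delta\Big)\quad\text{for all }k.
\]
\end{thm}

Here $\delta$ is a tuning parameter and may be smaller than $\delta_\chi$. Suppose that $\mathfrak b$ and $\mathfrak g$ are bounded and that all changes are of order $\Delta$. Then any admissible $\delta$ between a constant times $\Lambda^7/\Delta$ and $\Lambda/\Delta^2$ gives the error $\Lambda/\Delta^2$. This is the rate that \citet[Corollary~A.1]{cho} obtain when $\bm\xi_t$ is observed.

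\begin{rem}
\label{rem:static}
Suppose that Assumption~\ref{a:factor}~\ref{a:stat} holds and that $b_\ell$ decays at a fixed geometric rate. Take $m=\lceil\Lambda^2\rceil$, $T=\lceil m\Lambda^{15}\rceil$ and $\delta=\Lambda^{33}$. Then $\tau_m\le p^{-1/2}$ for large $np$, and Theorem~\ref{thm:adj}~(b) yields the bound of Corollary~\ref{cor:adj} without the term $1/\delta$. Theorem~\ref{thm:seg} follows with that term deleted from $\lambda$. Under static pervasiveness, a polylogarithmic spacing therefore suffices irrespective of $\Delta$.
\end{rem}

\subsection{Lower bounds and the threshold}

Fix $\varsigma>2$. Consider the Gaussian instances of~\eqref{eq:model} with $d=1$, $\mathfrak b\vee\mathfrak g\le2$ and $\delta_\chi\ge\delta$ that satisfy Assumptions~\ref{a:innov}, \ref{a:decay} and~\ref{a:factor}~\ref{a:dyn} with $\Xi=2^\varsigma$ and $\mu=1/4$. Let $\mc P_0(\delta)$ consist of those with $K_\xi=0$. Let $\mc P_1(\delta,\Delta)$ consist of those with a single change point $\theta\in[n/4,3n/4]$, of size $\Delta$. The infima below are over all estimators.

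\begin{thm}
\label{thm:low}
There is $c>0$ such that the following hold for all $p\ge6$, $n\ge12$, integers $\delta\ge1$ and $0<\Delta\le c$.
\begin{enumerate}[label=(\alph*)]
\item $\inf_{\wh\theta}\sup_{\mc P_1(\delta,\Delta)}\p\{|\wh\theta-\theta|\ge c(n\wedge\mathfrak r)\}\ge1/4$ in each of these cases:
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\mathfrak r=\Delta^{-2}$, for every $\delta$;
\item $\mathfrak r=\Delta^{-3}\log^{-6}(1/\Delta)$, if $\delta\le c\,\Delta^{-1}\log^{-2}(1/\Delta)$;
\item $\mathfrak r=\infty$, if $\delta\le(2\Delta)^{-1/(2\varsigma)}\wedge(n/12)$, even when the break dates are known.
\end{enumerate}
\item We have
\[
\inf_{\wh{\bm\Gamma}}\sup_{\mc P_0(\delta)}\p\Big[|\wh{\bm\Gamma}-\bm\Gamma_\xi(0)|_\infty\ge c\Big\{\frac1{\sqrt n}+\frac1{(\delta\vee n^{1/3})\log^2n}\Big\}\Big]\ge\frac14,
\]
and the same bound holds for estimating $\mbf A_1$.
\end{enumerate}
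\end{thm}

Except in (a)(iii), the least favourable models have two factors per segment, loadings with one lag and a VAR matrix with one non-zero entry. When $n^{1/3}\le\delta\le n\le p$ and $\log p=O(\log n)$, part~(b) matches Corollary~\ref{cor:adj}, combined with the usual deviation bound for the sample ACV, up to logarithmic factors. Part~(a) and Theorem~\ref{thm:seg} give our main conclusion.

\begin{cor}
\label{cor:main}
Let $\Delta=n^{-\alpha}$ with $0<\alpha<1/2$, let $\delta=\lceil\Delta^{-\gamma}\rceil$ with $\gamma>0$, and let $p\ge n$ with $\log p=O(\log n)$. Over $\mc P_1(\delta,\Delta)$, as $n\to\infty$:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item if $\gamma>1$, the method of Section~\ref{sec:method} has error $O_P(\Delta^{-2}\log n)$ uniformly, which is optimal up to the logarithm;
\item if $\gamma<1$, the minimax error is at least of order $n\wedge(\Delta^{-3}\log^{-6}n)$;
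\item if $\gamma<1/(2\varsigma)$, the minimax error is of order $n$.
\end{enumerate}
\end{cor}

\begin{rem}
The random breaks used in Theorem~\ref{thm:low}~(a)(ii) leave the spectral density unchanged. They belong to the model of \citet{cho} but are excluded by their detectability assumption. By the bound on $\mc E(I^\circ)$ in Theorem~\ref{thm:adj}, the bias $1/\delta$ could be removed by discarding blocks if the dates were known. We do not determine the exact rate for $1/(2\varsigma)\le\gamma\le1$.
\end{rem}

\appendix
\numberwithin{equation}{section}
\numberwithin{table}{section}

\section{Comparison with existing results}
\label{app:comp}

The closest result is Theorem~4.3 of \citet{cho}. Under Gaussianity it needs $\Delta\gg\sqrt{m\Lambda/G}\vee m^{-1}$ and $\delta_\chi\ge2G$, hence $\delta_\chi\gg\Lambda\Delta^{-3}$. Table~\ref{tab:comp} sets this against our results. Removing their kernel bias would not reach the threshold: a method that estimates the ACV to accuracy $\Delta$ separately on each factor segment still needs $\delta_\chi$ of order at least $\Delta^{-2}$.

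\begin{table}[htb]
\caption{\small Dating a VAR change of size $\Delta$ under dynamic loadings, when $n$ and $p$ are large. Logarithmic factors are omitted.}
\label{tab:comp}
\centering\small
\begin{tabular}{llll}
\toprule
& Spacing of breaks & Size of breaks & Localisation error\\
\midrule
\citet{cho} & $\gg\Delta^{-3}$ & detectable & $\Delta^{-2}$, away from breaks\\
Theorem~\ref{thm:seg} & $\gg\Delta^{-1}$ & arbitrary & $\Delta^{-2}$\\
Any method (Theorem~\ref{thm:low}) & $\ll\Delta^{-1}$ & arbitrary & at least $\Delta^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\citet{fnets}, \citet{krampe} and \citet{dijk} estimate factor-adjusted VAR models with constant loadings. Under static factor models, \citet{bcf} segment both components, while \citet{bct} and \citet{duan} date the loading breaks. The last paper dates certain breaks exactly when their spacing is proportional to $n$. These methods do not apply to frequent breaks of arbitrary size. That lagged factors may be weak in the static sense although the shocks are pervasive, as in Example~\ref{ex:hide}, is emphasised by \citet{gersing}. Estimating second moments without locating nuisance breaks has been studied for a univariate series with a piecewise constant mean \citep{tm,hao}, where the nuisance is handled by differencing.

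Several of our tools have precedents. Using separate samples for the two residuals in a product is the double cross-fitting of \citet{newey}. Products over fresh blocks occur in streaming principal component analysis \citep{hardt}, and one-sided fits occur in jump-preserving smoothing \citep{mcd}. The lower bound uses moment matching \citep{lepski} in a form close to that of \citet{carp} for one-sided contamination. In our problem the contamination must be produced by the loadings, and its dates are dependent because of the minimum spacing. The scan in Section~\ref{sec:seg} and the outline of its analysis are due to \citet{cho}.

\section{Proofs}
\label{app:pf}

\subsection{Preliminary lemmas}

In this subsection and the next we work under the conditions of Theorem~\ref{thm:adj}, with $T\le n$ since $\mc T$ is otherwise empty. Put
\[
\nu=\lceil4\Lambda\rceil,\qquad \psi=\sqrt{m\Lambda/T}\le\Lambda^{-1},\qquad \zeta=\tau_m+p^{-1/2}.
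\]
Note that $N\le C\Lambda$, that $\tau_m\le\Lambda^{-1}$ and that $T\ge(N+2)m+d$.

\paragraph{Truncation.}
Until the last step of the proof of Theorem~\ref{thm:adj}, the symbols $\mbf X_t,\bm\chi_t,\bm\xi_t$ and all statistics refer to~\eqref{eq:model} with both sums cut off at lag $m$. The original quantities carry the superscript $\infty$, while $\bm\chi^{[k]}_t$ and $\mbf S^{[k]}$ keep their meaning. After truncation, the $2N$ training blocks $E_{a\pm2j}$, enlarged by $m$ on each side, and the observations to which the filters are applied in~\eqref{eq:proxy} depend on disjoint sets of innovations. They are therefore independent. All these innovations are dated within the span of block $a$.

\paragraph{Norms.}
For a $p\times p$ filter let $\on{\mbf F}=\sup_\omega\Vert\mbf F(\omega)\Vert$ and $\rn{\mbf F}=\sqrt p\,\sup_\omega\max_i|\bm\varphi_i^\top\mbf F(\omega)|_2$. Then
\[
\on{\mbf F}\le\rn{\mbf F}\le\min\Big\{\sqrt p\,\on{\mbf F},\ p\sup_\omega|\mbf F(\omega)|_\infty\Big\},\qquad
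\rn{\mbf F\mbf F'}\le\rn{\mbf F}\on{\mbf F'}.
\]
If an array $\mbf Z$ is a linear image of the innovations, let $\an{\mbf Z}$ be the $\ell_2$ operator norm of that linear map. Thus $\an{\mbf Z}^2$ is the norm of the covariance operator of $\mbf Z$. Summing over lags in~\eqref{eq:model} gives, for the whole processes indexed by $t$,
\begin{align}
\label{eq:an}
\an{\chi_i}\vee\an{\bm\xi}\le\bar b,\qquad \an{\bm\chi}\le\sqrt p\,\bar b,\qquad
\an{\bm\varphi_i^\top\mbf F(L)\mbf Z}\le p^{-1/2}\rn{\mbf F}\an{\mbf Z},
\end{align}
where the last bound is Parseval's identity for a deterministic filter. The first two bounds also hold for the untruncated processes, and for the truncation errors with $\tau_m$ in place of $\bar b$.

For a vector $\mbf v$ of innovations, the Hanson--Wright inequality \citep{rv} gives $\Vert\mbf v^\top\mbf Q\mbf v-\E\mbf v^\top\mbf Q\mbf v\Vert_r\le C(\sqrt r|\mbf Q|_2+r\Vert\mbf Q\Vert)$ for $r\ge2$. Hence, for vectors $\mbf U,\mbf V$ linear in the innovations and a deterministic complex matrix $\mbf M$,
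\begin{align}
\Vert\mbf U^\top\mbf M\mbf V-\E\mbf U^\top\mbf M\mbf V\Vert_r&\le C\an{\mbf U}\an{\mbf V}(\sqrt r|\mbf M|_2+r\Vert\mbf M\Vert),\label{eq:hw1}\\
\Vert\mbf U^\top\mbf V-\E\mbf U^\top\mbf V\Vert_r&\le Cr\an{\mbf U}(\E|\mbf V|_2^2)^{1/2}.\label{eq:hw2}
\end{align}

\begin{lem}
\label{lem:prod}
For filters $\mbf F_{(j)},\mbf G_{(j)}$, $1\le j\le N$, let $\mbf P_j=\prod_{l\le j}(\mbf I-\eta\mbf F_{(l)})$ and $\mbf Q_j=\prod_{l\le j}(\mbf I-\eta\mbf G_{(l)})$, with factors ordered from left to right. Set
\[
\kappa=\prod_j\big(1\vee\on{\mbf I-\eta\mbf F_{(j)}}\vee\on{\mbf I-\eta\mbf G_{(j)}}\big),\qquad \varrho=\eta\kappa\sum_j\rn{\mbf F_{(j)}}.
\]
Then $\rn{\mbf P_j-\mbf I}\le\varrho$ and $\rn{\mbf P_j\mbf M}\le(1+\varrho)\rn{\mbf M}$ for every $j$ and every filter $\mbf M$. Moreover,
$\rn{\mbf P_N-\mbf Q_N}\le\eta\kappa(1+\varrho)\sum_j\rn{\mbf F_{(j)}-\mbf G_{(j)}}$.
\end{lem}

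\begin{proof}
The first claim follows from $\mbf P_j-\mbf I=-\eta\sum_{l\le j}\mbf F_{(l)}\prod_{l<l'\le j}(\mbf I-\eta\mbf F_{(l')})$. The second follows from $\mbf P_j\mbf M=\mbf M+(\mbf P_j-\mbf I)\mbf M$. For the third, use
\begin{align}
\label{eq:tele}
\mbf P_N-\mbf Q_N=-\eta\sum_j\mbf P_{j-1}(\mbf F_{(j)}-\mbf G_{(j)})\prod_{l>j}(\mbf I-\eta\mbf G_{(l)}).
\end{align}
\end{proof}

\begin{lem}
\label{lem:S}
Let $\bar{\mbf S}_a=\E\wh{\mbf S}_a$.
\begin{enumerate}[noitemsep,label=(\alph*)]
\item $\big\Vert\rn{\wh{\mbf S}_a-\bar{\mbf S}_a}\big\Vert_{8\nu}\le C\psi$ and $\big\Vert\rn{\wh{\mbf S}_a^\infty-\wh{\mbf S}_a}\big\Vert_{\nu}\le C\tau_m$.
\item $\rn{\bar{\mbf S}_a}\le C$ and $\on{\mbf I-\eta\bar{\mbf S}_a}\le1+C/\Lambda$.
\item If $E_a$, enlarged by $m$, lies in the $k$th factor segment, then $\rn{\bar{\mbf S}_a-\mbf S^{[k]}}\le C\zeta$.
\item $\rn{\mbf S^{[k]}}+\rn{\partial_\omega\mbf S^{[k]}}\le C$ and $\on{\mbf I-\eta\mbf S^{[k]}}\le1$.
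\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma_h=\sum_\ell b_\ell b_{\ell+|h|}$. Then $\sum_h\gamma_h\le\bar b^2$ and, as $\varsigma>2$, $\sum_h|h|\gamma_h\le C$. Whatever the segments of $s$ and $s-h$,
\[
|\E\bm\chi_s\bm\chi_{s-h}^\top|_\infty\le\gamma_h,\qquad \Vert\E\bm\xi_s\bm\xi_{s-h}^\top\Vert\le\gamma_h .
\]
Truncation alters these covariances by amounts whose sum over $h$ is at most $2\bar b\tau_m$. Part~(d) follows from these bounds and from $\mbf O\preceq\mbf S^{[k]}(\omega)\preceq\bar b^2\mbf I$.

Each entry of $p\wh{\mbf S}_a(\omega)$ is a bilinear form in two coordinate processes of $\mbf X$, with a matrix satisfying $|\mbf M|_2^2\vee\Vert\mbf M\Vert\le3m/T$. By~\eqref{eq:hw1}, its centred $L^{8\nu}$ norm is at most $C\psi$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\omega$ is at most twice the maximum over $7m$ equispaced points. A maximum over $7mp^2$ variables costs the factor $(7mp^2)^{1/\nu}\le C$. This proves the first part of~(a). For the second, the same argument bounds the centred part by $C\tau_m\psi$, and the mean is at most $C\tau_m$.

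The contribution of $\bm\xi$ to $\bar{\mbf S}_a$ has operator norm at most $\bar b^2/p$, hence row norm at most $\bar b^2/\sqrt p$. The enlarged block contains at most one break, so at most $|h|$ pairs $(s,s-h)$ straddle a break. Therefore the contribution of $\bm\chi$ is within $C/T$, in row norm, of a convex combination of the truncated versions of the $\mbf S^{[k]}$. In case~(c) it equals the truncated version of $\mbf S^{[k]}$. These truncated versions lie between $\mbf O$ and $\bar b^2\mbf I$ and are within $C\tau_m$ of $\mbf S^{[k]}$ in row norm. As $p\wedge T\ge\Lambda$, parts (b) and~(c) follow.
\end{proof}

Fix a block $a$ and drop it from the notation. By independence, $\bar{\mbf R}^\pm:=\E\wh{\mbf R}^\pm=\prod_j(\mbf I-\eta\bar{\mbf S}_{a\pm2j})$. Apply Lemma~\ref{lem:prod} with $\mbf F_{(j)}=\wh{\mbf S}_{a\pm2j}$ and $\mbf G_{(j)}=\bar{\mbf S}_{a\pm2j}$. The factors of $\kappa$ are independent, so $\Vert\kappa\Vert_{8\nu}\le(1+C/\Lambda)^N\le C$. H\"older's inequality now gives the first two bounds in
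\begin{align}
\label{eq:R}
\Vert\varrho^\pm\Vert_{4\nu}\le C\Lambda,\qquad
\big\Vert\rn{\wh{\mbf R}^\pm-\bar{\mbf R}^\pm}\big\Vert_{2\nu}\le C\Lambda^2\psi,\qquad
\rn{\bar{\mbf R}^\pm-\mbf I}\le C\Lambda,
\end{align}
and the third is Lemma~\ref{lem:prod} applied to the means. The next lemma shows that linear functionals of the filter error do not pay for the length $m$ of the lag window.

\begin{lem}
\label{lem:lin}
For deterministic vectors $\mbf y_h$, $|h|\le Nw$, every $i$ and either sign,
\[
\Big\Vert\sum_h\bm\varphi_i^\top(\wh{\mbf R}^\pm-\bar{\mbf R}^\pm)_h\,\mbf y_h\Big\Vert_\nu\le\frac{C\Lambda^3}{\sqrt{pT}}\Big(\sum_h|\mbf y_h|_2^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Normalise so that $\sum_h|\mbf y_h|_2^2=1$, and let $\mbf y(\omega)=\sum_h\mbf y_he^{\iota h\omega}$. By~\eqref{eq:tele}, the sum equals $-\eta$ times the sum over $j\le N$ of
\[
\frac1{2\pi}\int_{-\pi}^\pi\bm\varphi_i^\top\mbf P_{j-1}(\wh{\mbf S}_{a\pm2j}-\bar{\mbf S}_{a\pm2j})\,\tilde{\mbf y}\,d\omega,\qquad
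\tilde{\mbf y}=\prod_{l>j}(\mbf I-\eta\bar{\mbf S}_{a\pm2l})\,\mbf y .
\]
Here $|\tilde{\mbf y}(\omega)|_2\le C|\mbf y(\omega)|_2$. Condition on $\mbf P_{j-1}$, which is independent of the $j$th training block. Write $\bm\varphi_i^\top\mbf P_{j-1}(\omega)\mbf X_s=\mbf x(\omega)^\top\mbf X_s^\sharp$, where
\[
\mbf X_s^\sharp=(\sqrt p\,X_{is},\mbf X_s^\top)^\top,\qquad \mbf x^\top=\big(p^{-1/2},\ \bm\varphi_i^\top(\mbf P_{j-1}-\mbf I)\big).
\]
Then $\an{\mbf X^\sharp}\an{\mbf X}\le Cp$ and $|\mbf x(\omega)|_2\le(1+\varrho^\pm)/\sqrt p$. The $j$th term is the centred version of
\[
\frac1{pT}\sum_{s\in E_{a\pm2j}}\sum_{|h|\le w}(\mbf X_s^\sharp)^\top\bm\Phi_h\mbf X_{s-h},\qquad
\bm\Phi_h=\frac1{2\pi}\int_{-\pi}^\pi\mbf x\tilde{\mbf y}^\top e^{-\iota h\omega}d\omega .
\]
Bessel's inequality gives $\sum_h|\bm\Phi_h|_2^2\le C(1+\varrho^\pm)^2/p$. The matrix of this bilinear form therefore satisfies $\Vert\mbf M\Vert\le|\mbf M|_2\le C(1+\varrho^\pm)p^{-3/2}T^{-1/2}$. By~\eqref{eq:hw1} and~\eqref{eq:R}, each of the $N$ terms has $L^\nu$ norm at most $C\Lambda^2/\sqrt{pT}$.
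\end{proof}

Let $\bar{\mbf e}_t^\pm=\bar{\mbf R}^\pm(L)\mbf X_t-\bm\xi_t$, and let $\bar\sigma_t^\pm$ be the largest standard deviation of its coordinates. Let $h_t\ge1$ be the distance from $t$ to the nearest date of the span that lies in another factor segment, with $h_t=\infty$ for a clean block.

\begin{lem}
\label{lem:res}
For $t\in E_a$, or $t$ at most $d$ dates before $E_a$, we have $\bar\sigma_t^\pm\le C\Lambda$. If $t$ and all enlarged training blocks on one side lie in the same factor segment, then for that side
$\bar\sigma_t^\pm\le C\Lambda^2(\zeta+1/h_t)$.
Under Assumption~\ref{a:factor}~\ref{a:stat}, the term $1/h_t$ can be omitted.
\end{lem}

\begin{proof}
The first claim follows from $\bar{\mbf e}^\pm_t=\bm\chi_t+(\bar{\mbf R}^\pm-\mbf I)\mbf X_t$, \eqref{eq:an} and~\eqref{eq:R}. Since $\bar{\mbf e}_t^\pm$ is unaffected by breaks outside the span, we may suppose that there are none. Let $k$ be the segment in question and $\mbf R=(\mbf I-\eta\mbf S^{[k]})^N$. Lemmas~\ref{lem:prod} and~\ref{lem:S}, with the product rule for the derivative, give
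\[
\rn{\mbf R-\mbf I}\le C\Lambda,\qquad \rn{\bar{\mbf R}^\pm-\mbf R}\le C\Lambda^2\zeta,\qquad \rn{\partial_\omega\mbf R}\le C\Lambda^2.
\]
Decompose
\[
\bar{\mbf e}_t^\pm=(\bar{\mbf R}^\pm-\mbf R)\mbf X_t+(\mbf R-\mbf I)\bm\xi_t+\mbf R(\bm\chi_t-\bm\chi_t^\infty)+\mbf R\bm\chi_t^{[k]}+\mbf R(\bm\chi_t^\infty-\bm\chi_t^{[k]}).
\]
By~\eqref{eq:an}, the coordinates of the first three terms have standard deviations at most $C\Lambda^2\zeta$, $C\Lambda p^{-1/2}$ and $C\Lambda\tau_m$. Assumption~\ref{a:factor} gives $\mbf R\mbf S^{[k]}\mbf R^*\preceq(1-\eta\mu)^{2N}\mbf S^{[k]}$, so the fourth contributes at most $\bar b/(np)$. In the fifth, $\bm\chi_s^\infty=\bm\chi_s^{[k]}$ whenever $|s-t|<h_t$. By~\eqref{eq:an} and Parseval's identity, its $i$th coordinate has variance at most
\[
4p\bar b^2\sum_{|h|\ge h_t}|\bm\varphi_i^\top\mbf R_h|_2^2\le\frac{4p\bar b^2}{h_t^2}\sum_hh^2|\bm\varphi_i^\top\mbf R_h|_2^2\le\frac{4\bar b^2}{h_t^2}\rn{\partial_\omega\mbf R}^2 .
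\]
Under Assumption~\ref{a:factor}~\ref{a:stat}, $\partial_\omega\mbf R=\mbf O$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adj} and Corollary~\ref{cor:adj}}

\begin{prop}
\label{prop:block}
Let $J\subset E_a$ and $0\le\ell\le d$, and let $V$ be the $(i,i')$ entry of $\sum_{t\in J}\{\mbf Y_t(\ell)-\bm\xi_{t-\ell}\bm\xi_t^\top\}$. Set $\mathbb I_a=0$ if the block is clean and $\mathbb I_a=1$ otherwise, and put $s_a=\Lambda^2(\zeta+\psi)+\Lambda\mathbb I_a$. Then
\[
|\E V|\le C\Lambda^3|J|\zeta+C\Lambda^4\mathbb I_a,\qquad \Vert V-\E V\Vert_\nu\le C\Lambda^3\sqrt{|J|}\,s_a .
\]
Under Assumption~\ref{a:factor}~\ref{a:stat}, the term $C\Lambda^4\mathbb I_a$ can be omitted.
\end{prop}

\begin{proof}
\emph{The mean.} The two filters and the data to which they are applied are independent. Hence
\[
\E V=\sum_{t\in J}\E\big(\xi_{i,t-\ell}\bar e^+_{i't}+\bar e^-_{i,t-\ell}\xi_{i't}+\bar e^-_{i,t-\ell}\bar e^+_{i't}\big).
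\]
Only the part $(\bar{\mbf R}^\pm-\mbf I)\bm\xi_t$ of $\bar{\mbf e}^\pm_t$ is correlated with $\bm\xi$, so the first two terms are at most $C\Lambda p^{-1/2}$ in modulus. The span has length at most $\delta$ and so meets at most two factor segments. Thus either all its dates up to $t$, or all its dates from $t$ onwards, lie in one segment. Applying the second claim of Lemma~\ref{lem:res} on that side and the first claim on the other,
\[
\bar\sigma^-_{t-\ell}\,\bar\sigma_t^+\le C\Lambda^3(\zeta+1/h_{t-\ell}+1/h_t).
\]
Finally, $\sum_{t\in J}(1/h_{t-\ell}+1/h_t)\le C\Lambda\mathbb I_a$.

\emph{Fluctuation given the filters.} Let $\mc F=\sigma(\wh{\mbf R}^-,\wh{\mbf R}^+)$, $\wh{\bm\xi}{}_t^\pm=\wh{\mbf R}^\pm(L)\mbf X_t$ and $\mbf e_t^\pm=\wh{\bm\xi}{}_t^\pm-\bm\xi_t$. Define
\[
s=p^{-1/2}+\max_{t,\pm}\bar\sigma_t^\pm+\max_\pm\rn{\wh{\mbf R}^\pm-\bar{\mbf R}^\pm},
\]
with $t$ ranging over the dates in Lemma~\ref{lem:res}. Given $\mc F$, each coordinate of $\mbf e_t^\pm$ has standard deviation at most $Cs$, and $\an{\wh\xi{}_i^-}\le C(1+\varrho^-)$. Lemma~\ref{lem:res} and~\eqref{eq:R} give $\Vert s\Vert_{2\nu}\le Cs_a$. Apply~\eqref{eq:hw2} conditionally to both sums in $V=\sum_t\wh\xi{}^-_{i,t-\ell}e^+_{i't}+\sum_te^-_{i,t-\ell}\xi_{i't}$. This yields
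\[
\Vert V-\E(V|\mc F)\Vert_\nu\le C\nu\sqrt{|J|}\,\Vert(1+\varrho^-)s\Vert_\nu\le C\Lambda^2\sqrt{|J|}\,s_a .
\]

\emph{Fluctuation due to the filters.} For deterministic filters, define the bilinear form $\Psi(\mbf F,\mbf F')=\sum_{t\in J}\E\{(\mbf F\mbf X_{t-\ell})_i(\mbf F'\mbf X_t)_{i'}\}$. Then
\[
\E(V|\mc F)-\E V=\Psi(\wh{\mbf R}^--\bar{\mbf R}^-,\wh{\mbf R}^+)+\Psi(\bar{\mbf R}^-,\wh{\mbf R}^+-\bar{\mbf R}^+).
\]
Given $\wh{\mbf R}^+$, the first term has the form in Lemma~\ref{lem:lin}, with
$\mbf y_h=\sum_{t\in J}\Cov(\mbf X_{t-\ell-h},\,\xi_{i't}+e^+_{i't}\mid\wh{\mbf R}^+)$.
For any linear array $\mbf Z$ and scalar $y$, we have $\sum_v|\Cov(\mbf Z_v,y)|_2^2\le\an{\mbf Z}^2\Var(y)$. Use this with $(\mbf Z,y)=(\bm\xi,\xi_{i't})$ and with $(\mbf Z,y)=(\mbf X,e^+_{i't})$ to get $(\sum_h|\mbf y_h|_2^2)^{1/2}\le C|J|\sqrt p\,s$. By Lemma~\ref{lem:lin}, the first term has $L^\nu$ norm at most $C\Lambda^3|J|T^{-1/2}s_a\le C\Lambda^3\sqrt{|J|}\,s_a$. The second term is bounded in the same way, with $\bar{\mbf e}^-$ in place of $\mbf e^+$.
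\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adj}]
Fix $I,\ell,i,i'$, and let $V_a$ correspond to $J_a=I\cap E_a$. The spans of the blocks meeting $I$ contain at most $3+|I|/\delta$ breaks in total, and each break lies in at most $4N+3$ spans. Summing over these blocks, $\sum_a\mathbb I_a\le C\Lambda(1+|I|/\delta)$, so
\[
\sum_a|\E V_a|\le C\Lambda^3|I|\zeta+C\Lambda^5(1+|I|/\delta).
\]
The last term is absent in case~(b), and also when only clean blocks are summed.

Within each residue class of $a$ modulo $4N+3$, the $V_a$ are independent. Independent centred variables satisfy $\Vert\sum U_a\Vert_\nu^2\le(\nu-1)\sum\Vert U_a\Vert_\nu^2$ \citep{rio}. Applying this in each class, and then the Cauchy--Schwarz inequality,
\begin{align*}
\Big\Vert\sum_a(V_a-\E V_a)\Big\Vert_\nu&\le C\Lambda^4\Big(\sum_a|J_a|s_a^2\Big)^{1/2}\\
&\le C\Lambda^6\sqrt{|I|}(\zeta+\psi)+C\Lambda^{11/2}\sqrt{T(1+|I|/\delta)}\le C\Lambda^7\vartheta(|I|).
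\end{align*}
The same holds for the sum over clean blocks. By Markov's inequality, $e$ times this bound is exceeded with probability at most $e^{-\nu}\le(np)^{-4}$. A union bound over the at most $(d+1)n^2p^2$ choices of $(I,\ell,i,i')$ proves the theorem for the truncated data.

It remains to undo the truncation. By Lemma~\ref{lem:S}~(a) and sub-Gaussianity, the following hold for all $a$ and $t$ with probability at least $1-C/(np)$:
\begin{gather*}
\rn{\wh{\mbf S}_a-\bar{\mbf S}_a}\le C\psi,\qquad \rn{\wh{\mbf S}_a^\infty-\wh{\mbf S}_a}\le C\tau_m,\\
|\mbf X_t|_\infty+|\bm\xi_t|_\infty\le C\sqrt\Lambda,\qquad
|\mbf X_t^\infty-\mbf X_t|_\infty+|\bm\xi_t^\infty-\bm\xi_t|_\infty\le C\sqrt\Lambda\,\tau_m .
\end{gather*}
On this event, Lemma~\ref{lem:prod} applies with $\kappa\le C$. It shows that the truncated and original versions of $\wh{\mbf R}_a^\pm$ are within $C\Lambda$ of $\mbf I$, and within $C\Lambda^2\tau_m$ of each other, in row norm. For any filter $\mbf F$ with lags $|h|\le Nm$ and any sequence $\mbf z_t$, Parseval's identity gives the deterministic bound
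\[
\sum_{t\in E_a}|\bm\varphi_i^\top\mbf F(L)\mbf z_{t-\ell}|^2\le3T\rn{\mbf F}^2\max_t|\mbf z_t|_\infty^2 .
\]
Each coordinate of the residuals in~\eqref{eq:proxy} therefore has $\ell_2(E_a)$ norm at most $C\sqrt T\Lambda^{3/2}$, and truncation changes it by at most $C\sqrt T\Lambda^{5/2}\tau_m$ in that norm. By the Cauchy--Schwarz inequality, each $V_a$ changes by at most $CT\Lambda^4\tau_m$. As $T\tau_m\le\sqrt T$, the total change is at most $C\Lambda^4(|I|+2T)\tau_m\le C\Lambda^4\vartheta(|I|)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adj}]
The stated choices give $\tau_m\le C/\delta$, $m/T\le\Lambda^{-15}$ and $T/\delta\le4\Lambda^{-16}$. The conditions of Theorem~\ref{thm:adj} then hold, and part~(a) gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seg}}

From now on, all quantities are untruncated. Let $k(t)$ be the VAR segment of $t$, and let $I\subset\mc T$ be an interval with $|I|\le G$. We have $\E\bm\xi_{t-\ell}\bm\xi_t^\top=\bm\Gamma_\xi^{[k(t)]}(\ell)$ for all but at most $d$ dates of $I$. By~\eqref{eq:hw1}, the entries of $\sum_{t\in I}\bm\xi_{t-\ell}\bm\xi_t^\top$ have centred $L^\nu$ norm at most $C(\sqrt{|I|\Lambda}+\Lambda)$. Combine this with Corollary~\ref{cor:adj} and choose $C_1$ large. With probability at least $1-C/(np)$, for all such $I$ and $|\ell|\le d$,
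\begin{align}
\label{eq:event}
\Big|\sum_{t\in I}\{\mbf Y_t(\ell)-\bm\Gamma_\xi^{[k(t)]}(\ell)\}\Big|_\infty\le\phi(|I|),\quad
\phi(x)=\frac{C_1}2\Big\{\sqrt{x\Lambda}+\sqrt\delta+\Lambda^7x\Big(\frac1\delta+\frac1{\sqrt p}\Big)\Big\}.
\end{align}
Note that $\mathfrak b\phi(G)/G\le\lambda$. We argue on this event. Write $\theta_k=\theta_{\xi,k}$, with $\theta_0=t_-$ and $\theta_{K_\xi+1}=t_+$.

Suppose inductively that $\theta_{k-1}+G\le v_\circ\le\theta_k$, as is true initially with $k=1$. Then $\bm\beta^{[k-1]}$ is feasible in Step~1. The problem separates over columns, so $\Vert\wh{\bm\beta}\Vert_1\le\mathfrak b-1$, and~\eqref{eq:event} gives $|\bbG^{[k-1]}(\wh{\bm\beta}-\bm\beta^{[k-1]})|_\infty\le2\lambda$. If $k=K_\xi+1$, then $|\mbf W_v(\wh{\bm\beta})|_\infty\le2\lambda$ for all remaining $v$ and the procedure stops. Otherwise, put
\begin{align*}
\mbf J&=\bbG^{[k-1]}(\wh{\bm\beta}-\bm\beta^{[k-1]})-\bbG^{[k]}(\wh{\bm\beta}-\bm\beta^{[k]})\\
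&=\bbG^{[k]}(\bm\beta^{[k]}-\bm\beta^{[k-1]})+\{\mbf I-\bbG^{[k]}(\bbG^{[k-1]})^{-1}\}\bbG^{[k-1]}(\wh{\bm\beta}-\bm\beta^{[k-1]}).
\end{align*}
Thus $|\mbf J|_\infty\ge\Delta_k-4\mathfrak g\lambda\ge7\Delta_k/8\ge28\lambda$. For $v_\circ\le v\le\theta_k+G$,
\[
\mbf W_v(\wh{\bm\beta})=(1-|v-\theta_k|/G)_+\,\mbf J+\mbf N_v,\qquad |\mbf N_v|_\infty\le2\lambda .
\]
Hence $\theta_k-G<\check\theta\le\theta_k$, and $\theta_k$ belongs to the range searched in Step~3.

Let $x=|\wh\theta-\theta_k|\le G$, and let $f$ be a signed coordinate functional with $f(\mbf W_{\wh\theta})=|\mbf W_{\wh\theta}|_\infty$. Comparison with $v=\theta_k$ gives $(1-x/G)f(\mbf J)\ge|\mbf J|_\infty-4\lambda$. It follows that $x\le G/7$, which continues the induction, and that $f(\mbf J)\ge3\Delta_k/4$. The difference $G(\mbf N_{\wh\theta}-\mbf N_{\theta_k})$ consists of four error sums over intervals of length $x$. So $f(\mbf W_{\wh\theta})\ge f(\mbf W_{\theta_k})$ and~\eqref{eq:event} imply
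\[
\tfrac34x\Delta_k\le4\mathfrak b\phi(x)\le2C_1\mathfrak b(\sqrt{x\Lambda}+\sqrt\delta)+2\lambda x .
\]
Since $2\lambda\le\Delta_k/16$, we obtain $x\le C(\mathfrak b^2\Lambda/\Delta_k^2+\mathfrak b\sqrt\delta/\Delta_k)\le C(\mathfrak b^2\Lambda/\Delta_k^2+\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:main}}

We use Le Cam's argument. Suppose that the target takes a fixed value under each of two priors, that these values are $2x$ apart, and that the two mixture laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $x$, with probability at least $1/4$, in the worst case over the supports of the priors.

\subsubsection{Construction}

For $r\in[0,1/3]$, let $A(r)=1/(2-r^2)$ and consider the VAR(1) process
\begin{align}
\label{eq:var}
\xi_{1t}=\sqrt{2-r^2}\,\varepsilon_{1t},\qquad \xi_{2t}=A(r)\xi_{1,t-1}+\sqrt{1-A(r)}\,\varepsilon_{2t},\qquad \xi_{it}=\varepsilon_{it}\quad(i\ge3).
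\end{align}
It has $\bm\Gamma_\xi(0)=\mathrm{diag}(2-r^2,1,\ldots,1)$ and $\Cov(\xi_{1t},\xi_{2,t+1})=1$. A change from $r_0$ to $r_1>r_0$ has $\mathfrak b\le2$, $\mathfrak g=1$ and size
\begin{align}
\label{eq:size}
\Delta=(r_1^2-r_0^2)/(2-r_0^2).
\end{align}

Let $\bm\lambda_1$ be twice the indicator vector of $\{3,\ldots,\lceil p/2\rceil+1\}$, and let $\bm\lambda_2$ be the indicator vector of $\{\lceil p/2\rceil+2,\ldots,p\}$. Take $q=4$. The factor component passes through regimes of the form
\begin{align}
\label{eq:chi}
\bm\chi_t^{[k]}=\bm\lambda_1z_{1t}^{[k]}+\bm\lambda_2z_{2t}^{[k]}+r\bm\varphi_1z_{1,t-1}^{[k]},
\end{align}
which alternate between two types:
\begin{align*}
\text{type A:}\quad&\mbf z_t^{[k]}=(u_{lt},\ u_{l+1,t-1})^\top,\\
\text{type B:}\quad&\mbf z_t^{[k]}=(\rho u_{lt}+\bar\rho u_{l+1,t},\ -\bar\rho u_{lt}+\rho u_{l+1,t})^\top,\qquad\bar\rho=\sqrt{1-\rho^2}.
\end{align*}
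Each regime of type B has its own $\rho\in[0,1]$. The index $l\in\{1,3\}$ switches whenever a regime of type A begins. In each regime $\mbf z^{[k]}_t$ is a standard white noise, so the non-zero eigenvalues of $\mbf B^{[k]}(\omega)\mbf B^{[k]}(\omega)^*$ are $|\bm\lambda_1|_2^2+r^2$ and $|\bm\lambda_2|_2^2$. Both are at least $p/4$. Only lags $0$ and $1$ occur, and we may take $b_0=2$ and $b_1=1$. All the required assumptions thus hold.

Let $\mbf z_t$ be the value of $\mbf z_t^{[k]}$ for the regime in force at $t$. For any arrangement of regimes, the $\mbf z_t$ are i.i.d.\ standard normal. At the first date $t$ of a regime, the lagged variable in~\eqref{eq:chi} equals $u_{l,t-1}$ for type A and $\rho z_{1,t-1}+\bar\rho u_{l+1,t-1}$ for type B. The shocks $u_{l,t-1}$ and $u_{l+1,t-1}$, respectively, enter no $\mbf z_s$. Define the triples
\[
\mbf Z_t=(z_{1,t-1},\ X_{1t}-X_{2,t+1},\ X_{2,t+1}).
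\]
Let $f_x$ be the density of three standard normal variables of which the first two have correlation $x$ and the third is independent of both. Given the regimes, the $\mbf Z_t$ are independent. Their density is $f_0$ at the first date of a type A regime, $f_{r\rho}$ at the first date of a type B regime, and $f_r$ otherwise.

The data are a fixed function of $\mbf Z_0,\ldots,\mbf Z_{n+1}$ and of the variables $z_{2t}$ and $\varepsilon_{it}$, $i\ge3$. The latter are independent of the triples and have a fixed law. It therefore suffices to compare the laws of the triples.

\subsubsection{Supporting results}

For an integer $H\ge2$, we generate the regimes by a stationary Markov chain $U_t$ on $\{\mathrm A,\mathrm B\}\times\{0,\ldots,H-1\}$, independent of the innovations. Its coordinates are the type of the current regime and its age, capped at $H-1$. The age increases by one until it reaches $H-1$. From there, the chain moves to the other type with age $0$ with probability $1/H$, and otherwise stays where it is. Regimes last at least $H$ dates and have mean length $2H-1$. Each of the two \emph{entry states} $(\mathrm A,0)$ and $(\mathrm B,0)$ thus has stationary probability $\varpi=1/(4H-2)$.

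For each regime of type B, draw $r\rho$ independently from a law $\Pi$ on $[0,r]$. The triples then follow a hidden Markov model. The emission density $f^y$ in state $y$ equals $f_0$ for $y=(\mathrm A,0)$, equals $\int f_x\Pi(dx)$ for $y=(\mathrm B,0)$, and equals $f_r$ otherwise. The marginal density is
\[
\bar f=(1-2\varpi)f_r+\varpi f_0+\varpi\int f_x\,\Pi(dx).
\]
The next lemma shows that the dependence created by the minimum spacing is invisible in samples much shorter than $H^3$.

\begin{lem}
\label{lem:hmm}
The Kullback--Leibler divergence of the law of $(\mbf Z_1,\ldots,\mbf Z_M)$ from $\bar f^{\otimes M}$ is at most $CM/H^3$.
\end{lem}

\begin{proof}
Write $\bm\Sigma_x$ for the covariance matrix of $f_x$. For $0\le x\le r\le1/3$ we have $2\bm\Sigma_r-\bm\Sigma_x\succeq\mbf I/3$, so the Gaussian integral $\int f_x^2/f_r$ is uniformly bounded. By convexity, $\int(f^y-f_r)^2/f_r\le C$ for all $y$.

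Let $\mc G_s=\sigma(\mbf Z_1,\ldots,\mbf Z_s)$ and $\pi_s(y)=\p(U_s=y\mid\mc G_{s-1})$, and write $\sum'$ for a sum over the two entry states. Then $\sum'\pi_s(y)\le1/H$, and the predictive density satisfies
\[
g_s=f_r+\sideset{}{'}\sum\pi_s(y)(f^y-f_r)\ge f_r/2 .
\]
Likewise $\bar f\ge f_r/2$. Apply the chain rule and bound each conditional divergence by the $\chi^2$ divergence. The divergence in question is then at most $C\sum_{t\le M}\sum'\Var\{\pi_t(y)\}$. It remains to show that $\Var\{\pi_t(y^*)\}\le CH^{-3}$ for each entry state $y^*$.

From any state, the chain is at $(\mathrm A,H-1)$ after $3H$ steps with probability at least $(1-1/H)^{3H}\ge1/64$. From type A, it suffices that no switch occurs. From type B, it suffices that exactly one occurs, at one of the steps $H+1,\ldots,2H$, and each of these $H$ possibilities has probability at least $H^{-1}(1-1/H)^{3H}$. Now let $F_s(y)=\p(U_t=y^*\mid U_s=y)$ for $s<t$. Since $0\le F_{t-1}\le1/H$, Doeblin's contraction bounds the oscillation of $F_s$ by
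\[
o_s=H^{-1}(63/64)^{\lfloor(t-1-s)/(3H)\rfloor},\qquad\text{and}\qquad\sum_{s<t}o_s^2\le C/H .
\]

The martingale $Q_s=\p(U_t=y^*\mid\mc G_s)$, $0\le s<t$, starts at $\varpi$ and ends at $\pi_t(y^*)$. We have $Q_s=\E\{F_s(U_s)\mid\mc G_s\}$ and $\sum_y\pi_s(y)\{F_s(y)-Q_{s-1}\}=0$. Bayes' formula therefore gives
\[
Q_s-Q_{s-1}=\sideset{}{'}\sum\pi_s(y)\{F_s(y)-Q_{s-1}\}\frac{(f^y-f_r)(\mbf Z_s)}{g_s(\mbf Z_s)} .
\]
Given $\mc G_{s-1}$, the variable $\mbf Z_s$ has density $g_s\ge f_r/2$. Hence $\E(Q_s-Q_{s-1})^2\le CH^{-2}o_s^2$, and summing over $s$ completes the proof.
\end{proof}

\begin{prop}
\label{prop:priors}
Let $r_0=1/4$ and $r_1=1/4+\epsilon$. Suppose that $32D^2H\epsilon\le1$ for integers $D\ge1$ and $H\ge2$. There are laws $\Pi_0,\Pi_1$ on $[0,1/4]$ such that the laws of $M$ consecutive triples under $(r_0,\Pi_0)$ and $(r_1,\Pi_1)$ are within $C\sqrt{M/H^3}+M3^{-D}$ in total variation.
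\end{prop}

\begin{proof}
Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $[0,1/4]$. Iterating Markov's polynomial inequality gives $|P^{(j)}(1/4)|\le(8D^2)^j$. By Taylor's formula,
\[
|P(r_1)-P(r_0)|\le e^{8D^2\epsilon}-1\le16D^2\epsilon\le2\varpi .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1/4]$, of total variation at most $2\varpi$, with $\int P\,d\sigma=P(r_1)-P(r_0)$ for all polynomials of degree at most $D$. Taking $P=1$ shows that its positive and negative parts have equal mass, at most $\varpi$. Define $\Pi_0$ and $\Pi_1$ as $(1-2\varpi)\sigma^+/\varpi$ and $(1-2\varpi)\sigma^-/\varpi$, each completed to a probability measure by the same atom at $0$.

The two marginal densities $\bar f_{(0)}$ and $\bar f_{(1)}$ are now mixtures of the $f_x$, $x\in[0,1/3]$, whose mixing laws share their first $D$ moments. By Mehler's formula, $f_x/f_0=\sum_{j\ge0}x^j\mathsf h_j$, where the products of normalised Hermite polynomials $\mathsf h_j$ are orthonormal in $L^2(f_0)$. Therefore
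\[
\int|\bar f_{(0)}-\bar f_{(1)}|\le\Big(\sum_{j>D}9^{-j}\Big)^{1/2}\le3^{-D}.
\]
The $M$-fold products are thus within $M3^{-D}$ in total variation. Lemma~\ref{lem:hmm}, Pinsker's inequality and the triangle inequality give the claim.
\end{proof}

\subsubsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:low}~(a)]
For (i) and~(ii), take $r_0=1/4$ and $r_1=r_0+\epsilon$, where $\epsilon\asymp\Delta$ solves~\eqref{eq:size}. For an integer $1\le M\le n/3$, let $\theta^{(1)}=\lceil n/3\rceil$ and $\theta^{(0)}=\theta^{(1)}+M$. Under hypothesis $j\in\{0,1\}$, the value of $r$ in both~\eqref{eq:var} and~\eqref{eq:chi} moves from $r_0$ to $r_1$ after date $\theta^{(j)}$. Thus $r=r_j$ on $(\theta^{(1)},\theta^{(0)}]$.

Given the regimes, the triples remain independent. The triple at $t=\theta^{(j)}$ involves both values of $r$, and its covariance matrix is within $C\epsilon$ of $\bm\Sigma_{r_0}$. Outside $[\theta^{(1)},\theta^{(0)}]$ the hypotheses give the triples the same law. Inside, each date at which no regime begins contributes at most $C\epsilon^2$ to the Kullback--Leibler divergence.

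(i) Use a single regime of type A. The only break is the change in $r$, so $\delta_\chi=\infty$. The divergence is at most $C(M+1)\epsilon^2$, and we take $M=\lfloor c_1\epsilon^{-2}\rfloor\wedge\lfloor n/3\rfloor$ with $c_1$ small.

(ii) Let
\[
D=\lceil4\log(1/\epsilon)\rceil,\qquad H=\lfloor1/(32D^2\epsilon)\rfloor,\qquad M=\lfloor c_1H^3\rfloor\wedge\lfloor n/3\rfloor .
\]
For $c$ small, $H\ge\delta\vee2$. Under hypothesis $j$, run the stationary chain from date $\theta^{(1)}+H$, with the law $\Pi_j$ of Proposition~\ref{prop:priors}. Let new regimes begin only at dates in $\mc I=(\theta^{(1)}+H,\theta^{(0)}-H]$, which may be empty. The initial regime, with $\rho=1$ if it is of type B, extends to the left, and the last regime extends to the right. All breaks, including the one at $\theta^{(j)}$, are at least $H$ apart. Both priors are therefore supported on $\mc P_1(\delta,\Delta)$.

The triples outside $\mc I$ are independent of those in $\mc I$, and at most $2H+1$ of them have different laws under the two hypotheses. Since $M\le\epsilon^{-3}$ and $3^{-D}\le\epsilon^4$, the total variation distance is at most
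\[
C\sqrt{M/H^3}+M3^{-D}+C\sqrt{H\epsilon^2}\le C\sqrt{c_1}+\epsilon+C\sqrt\epsilon\le1/2,
\]
on choosing first $c_1$ and then $c$ small. Finally, $H^3\asymp\Delta^{-3}\log^{-6}(1/\Delta)$.

(iii) Take $r_0=0$ and $r_1=\sqrt{2\Delta}$ in~\eqref{eq:var}, in agreement with~\eqref{eq:size}. Let $l(t)$ alternate between $1$ and $2$ on the intervals $(k\delta,(k+1)\delta]$. Replace~\eqref{eq:chi} by
\[
\bm\chi_t=\bm\lambda_1u_{l(t),t}+r\bm\varphi_1u_{l(t),t-\delta}.
\]
Assumption~\ref{a:decay} holds because $r_1\le\delta^{-\varsigma}\le2^\varsigma(1+\delta)^{-\varsigma}$. As $l(t-\delta)\ne l(t)$, the variables $u_{l(t),t-\delta}$ form a white noise independent of the sequence $z_{1t}=u_{l(t),t}$. Hence all triples have density $f_0$ whatever the value of $r$, except for the one at the change point, whose covariance matrix is within $C\Delta$ of $\bm\Sigma_0$. Let $r$ change at one of two multiples of $\delta$ in $[n/4,3n/4]$ that are at least $n/3$ apart. The two models have the same break dates and are within $C\Delta$ in total variation.
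\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}~(b)]
Keep $r$ constant in time, equal to $r_0=1/4$ or $r_1=1/4+\epsilon$. The two values of $2-r^2$ differ by at least a constant times $\epsilon$, and so do those of $A(r)$. Without breaks the divergence is at most $Cn\epsilon^2$, which gives the term $n^{-1/2}$. For the other term, run the chain over all dates and apply Proposition~\ref{prop:priors} with
\[
M=n+2,\qquad H=\delta\vee\lceil C_2n^{1/3}\rceil,\qquad D=\lceil2\log n\rceil,\qquad \epsilon=1/(32D^2H).
\]
For $C_2$ large, the total variation distance is at most $1/2$. Taking the larger of the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $\gamma>1$, apply Theorem~\ref{thm:seg} with $G=\lfloor n/10\rfloor$ and with $\Delta^{-(\gamma\wedge2)}$ as the tuning parameter $\delta$. Then $\Lambda\asymp\log n$, $t_-=o(n)$ and $\lambda=o(\Delta)$, so its conditions hold for large $n$. The error is at most $C\Lambda\Delta^{-2}$ with probability tending to one. The lower bounds are the three cases of Theorem~\ref{thm:low}~(a).
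\end{proof}

\end{document}
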